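# Degrees of Freedom of an Estimated Index and Mallows Model Averaging for Varying-Coefficient Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract** A Mallows criterion for the varying-coefficient single-index model (VCSIM) charges each candidate the trace of its smoothing matrix, although that matrix depends on an index estimated from the same responses. This paper determines the omitted degrees of freedom for profile least squares series fits. The index covariates and errors are Gaussian, the coefficient functions are smooth, and the dimensions may diverge subject to polynomial growth conditions. One explicit parameter $\Lambda$ governs the answer. If $\Lambda\to0$, the index costs its number of free parameters times an explicit inflation factor. If $\Lambda\to\infty$, its cost solves a large-deviation equation. When the series dimension dominates a diverging index dimension, the intermediate range is described by a spin-glass variational formula, with a transition at $\Lambda=(10\sqrt5)^{1/2}/\pi$. The same parameter governs averaging over series lengths. If $\Lambda\to0$ for all candidates and the index dimension grows faster than $\log n$, Mallows averaging is asymptotically optimal, even when index estimation dominates the risk. One candidate with $\Lambda\to\infty$ can make its loss ratio diverge.

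**Keywords** Asymptotic optimality, degrees of freedom, Mallows-type criterion, model averaging, phase transition, varying-coefficient single-index model.

## 1 Introduction

In the varying-coefficient single-index model (VCSIM) of Xia and Li [1], each of $p$ regression coefficients is an unknown function of one linear combination of $q$ further covariates. Once this index is given, fitting the model is a linear smoothing problem. A standard way to estimate the index is therefore to minimize the residual sum of squares of the smoother, as is done with kernels [2, 3] and splines [4].

Mallows model averaging [5, 6] combines candidate fits by minimizing an estimate of risk. Liu, et al. [7] introduced it for VCSIM by inserting estimated indices into the trace penalty. They proved asymptotic optimality under a condition that makes the effect of index estimation negligible relative to the risk, and they left diverging dimensions open. Zou, et al. [8] allowed diverging dimensions in single-index models by using cross-validation, but their optimality theorem requires the best total loss to be much larger than $q\sqrt n$. Sharp oracle inequalities for affine estimators [9, 10] concern deterministic smoothing matrices. These results do not say what the penalty should be when estimating the index matters.

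The missing quantity is a number of degrees of freedom in the sense of Efron [11] and Ye [12]. Searching over models is known to add degrees of freedom [13, 14], and minimal penalties are known for large collections of linear models [15]. For single-index models, Naik and Tsai [16] derived an information criterion by local linearization. Johansen and Johnstone [17] treated the search for a projection pursuit term under the null hypothesis by tube formulas. Recently, Montanari and Zhou [18] studied replica symmetry breaking in empirical risk minimization for index models and related it to tensor PCA. We know of no earlier evaluation of the degrees of freedom that covers a growing nonparametric fit beyond the range of local linearization.

This paper makes two contributions, both for profile least squares series fits under Conditions 1–3 below. First, we find the degrees of freedom of the index, including the leading constant, on both sides of an explicit threshold. We also find them in the critical window when $q$ diverges more slowly than the series dimension. Counting $q-1$ parameters can be wrong by an unbounded factor even for a strong, correctly specified signal. Second, we show that the same threshold governs the trace criterion. Below it, asymptotic optimality holds even if the risk is mainly due to the index, provided $q/\log n\to\infty$. Above it, averaging can be worse than selection by an unbounded factor.

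Section 2 defines the estimators. Section 3 gives the degrees of freedom, and Section 4 treats model averaging. Section 5 concludes. All proofs are in the Appendix.

## 2 Model Setup and Averaging Criterion

We observe

$$y_i=\mu_i+\varepsilon_i=x_i^{\mathrm T}g(z_i^{\mathrm T}\beta)+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$

where $x_i\in\mathbb R^p$, $z_i\in\mathbb R^q$, $q\ge2$, $\|\beta\|=1$ and $g:\mathbb R\to\mathbb R^p$. The choice $p=1$, $x_i=1$ gives the ordinary single-index model. The error variance $\sigma^2$ is known, as in the criterion of [7]. All of $p,q,\beta,g$ may depend on $n$.

### 2.1 Fitting a Candidate Model

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The functions

$$\psi_0=1,\qquad \psi_k(t)=\sqrt2\cos\{\pi k\Phi(t)\},\quad k\ge1,$$

form an orthonormal basis for the standard normal law. A candidate with series length $K$ has $d=p(K+1)$ linear coefficients.

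For a unit vector $b$, let $\Psi_b$ be the $n\times d$ matrix with rows $x_i^{\mathrm T}\otimes(\psi_0(z_i^{\mathrm T}b),\dots,\psi_K(z_i^{\mathrm T}b))$. Let $P_b$ be the projection onto its column space. The profile least squares fit is

$$\widehat\beta\in\arg\min_{\|b\|=1}\|y-P_by\|^2,\qquad \widehat\mu=P_{\widehat\beta}\,y.\tag{2.2}$$

Under our conditions a minimizer exists with probability tending to one, and any measurable choice is allowed.

### 2.2 Weight Choice and Its Bias

Consider $s_n$ candidates with lengths $K_1<\dots<K_{s_n}$. A subscript $s$ refers to the $s$th candidate. For $w$ in the unit simplex $\mathcal W$, put $\widehat\mu(w)=\sum_sw_s\widehat\mu_s$ and $L_n(w)=\|\widehat\mu(w)-\mu\|^2$. For these fits the criterion of [7] is

$$C_n(w)=\|y-\widehat\mu(w)\|^2+2\sigma^2\sum_sw_sd_s,\qquad \widehat w\in\arg\min_{w\in\mathcal W}C_n(w).$$

Write $\mathbb E_\varepsilon$ for expectation given the covariates. The *degrees of freedom of the index* are

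$$\Delta=\sigma^{-2}\,\mathbb E_\varepsilon(\varepsilon^{\mathrm T}\widehat\mu)-d.$$

They give the exact bias of the criterion:

$$\mathbb E_\varepsilon C_n(w)=\mathbb E_\varepsilon L_n(w)+n\sigma^2-2\sigma^2\sum_sw_s\Delta_s.\tag{2.3}$$

## 3 Degrees of Freedom of the Index

Limits are taken as $n\to\infty$, and $\kappa,c_0$ are fixed positive constants. For random quantities, $\sim$ means that the ratio tends to one in probability.

**Condition 1** The observations are independent and identically distributed, and $x_i,z_i,\varepsilon_i$ are mutually independent. Moreover, $z_i\sim N(0,I_q)$, $\varepsilon_i\sim N(0,\sigma^2)$, $\mathbb Ex_ix_i^{\mathrm T}=I_p$, and $\mathbb E\exp\{(u^{\mathrm T}x_i)^2/\kappa^2\}\le2$ for every unit vector $u$.

An intercept is permitted. Independent Gaussian covariates are also the design of the simulations in [7].

Write $g=\sum_{k\ge0}\theta_k\psi_k$ with $\theta_k\in\mathbb R^p$, and let $a^2=\int\|g'(t)\|^2\varphi(t)\,dt$.

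**Condition 2** $\sum_{k\ge1}k^2\|\theta_k\|\le\kappa a$ and $a\le\kappa\sigma$.

This is a smoothness condition on the shape of $g$. Its amplitude may tend to zero at any rate. The case $a=0$ is the linear model, in which the index is not identified.

**Condition 3** $K\ge n^{c_0}$, $K(d+q)\le n^{1-c_0}$ and $p\le qK^2$.

The second inequality keeps the Gram matrix well conditioned in every direction. The other two are used to control approximation errors. Each of $p$ and $q$ may be fixed or divergent.

Define

$$J=\frac{na^2}{\sigma^2},\qquad G=\sqrt{q(d+q)},\qquad \Lambda=K^2\min\Big\{1,\frac GJ\Big\},\tag{3.1}$$

with $\Lambda=K^2$ if $J=0$. Here $J$ is the information per index coordinate. For $u\ge0$, let $h_d(u)$ be the nonnegative solution $x$ of

$$x-d\log(1+x/d)=u.$$

Finally, for $s\ge0$ and $m>0$, put

$$\xi(s)=\int_0^1\!\!\int_{\mathbb R}e^{-s\pi^2u^2\varphi(t)^2}\varphi(t)\,dt\,du,\qquad F(m)=\inf_\chi\frac12\int_0^\infty\Big\{\xi''(s)\chi(s)+\Big(\frac1{\chi(s)}-m\Big)_+\Big\}ds.$$

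The infimum is over bounded, concave, nondecreasing functions $\chi:[0,\infty)\to(0,\infty)$.

**Theorem 3.1** *Suppose that Conditions 1–3 hold.*

(i) *If $\Lambda\to0$, then*

$$\Delta\sim(q-1)\Big(1+\frac{\pi}{3\sqrt3}\,\frac{dK^2}{J}\Big).\tag{3.2}$$

(ii) *If $\Lambda\to\infty$, then*

$$\Delta\sim h_d\{(q-1)\log\Lambda\}.\tag{3.3}$$

(iii) *The function $F$ is differentiable. If $\Lambda\to\lambda\in(0,\infty)$, $q\to\infty$ and $d/q\to\infty$, then*

$$\Delta\sim\sqrt{2dq}\,\{F(m)-mF'(m)\},\qquad m=1/(\sqrt2\lambda).\tag{3.4}$$

*This agrees with* (3.2) *when $\lambda\le\lambda_c=(10\sqrt5)^{1/2}/\pi\approx1.505$. Its leading constant is strictly smaller than that of* (3.2) *when $\lambda>\lambda_c$.*

The theorem contains four simple limits.

| Regime | Degrees of freedom of the index |
|---|---|
| $\Lambda\to0$, $pK^3\ll J$ | $q-1$ |
| $\Lambda\to0$, $pK^3\gg J$ | $\pi(q-1)pK^3/(3\sqrt3\,J)$ |
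| $\Lambda\to\infty$, $d\gg q\log\Lambda$ | $\{2d(q-1)\log\Lambda\}^{1/2}$ |
| $\Lambda\to\infty$, $d\ll q\log\Lambda$ | $(q-1)\log\Lambda$ |

Only the first row is parameter counting. For example, take $p=1$, a fixed nonconstant $g$ satisfying Condition 2, $K\asymp n^{1/5}$ and $q\asymp n^{7/10}$. Each index coefficient then costs $(\log n)/10$ degrees of freedom to first order.

The parameter $\Lambda$ has a geometric meaning. Turning the index through an angle of order $1/K$ changes the fitted space substantially. Up to logarithms, the signal confines the search to an angle of order $\sqrt\Lambda/K$. For large $\Lambda$, least squares thus chooses among about $\Lambda^{(q-1)/2}$ nearly independent fits to the noise, as in Derrida's random energy model [19]. For bounded $\Lambda$, the limit in (iii) is the problem of a particle in a random potential studied by Fyodorov and Sommers [20]. We evaluate it with the ground-state formula of [21, 22].

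The unknown $g$ enters the formulas only through $J$, which can be estimated.

**Corollary 3.2** *Assume Conditions 1 and 2. Let $\widehat g$ be the coefficient function from a pilot fit* (2.2) *whose length $K_0$ satisfies Condition 3 and $K_0^2(d_0+q)=o(J)$. Then $\widehat J=n\sigma^{-2}\int\|\widehat g'\|^2\varphi\sim J$. In each case of Theorem 3.1, substituting $\widehat J$ for $J$, and the resulting $\widehat\Lambda$ for $\Lambda$ or $\lambda$, gives an estimator $\widehat\Delta\sim\Delta$.*

Adding $2\sigma^2\widehat\Delta$ to the criterion of a candidate therefore corrects the leading term of its bias in (2.3).

## 4 Asymptotic Optimality and Its Failure

Throughout this section, Conditions 1 and 2 hold and every candidate satisfies Condition 3. Let

$$R_n^*(w)=\mathbb E_\varepsilon\Big\|\sum_sw_sP_{\beta,s}\,y-\mu\Big\|^2$$

be the risk when the index is known, and let $R_s$ be its value at the $s$th vertex. Note that $\Lambda_s$ increases with $s$.

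**Theorem 4.1** *If $q/\log n\to\infty$ and $\Lambda_{s_n}\to0$, then*

$$L_n(\widehat w)\sim\inf_{w\in\mathcal W}L_n(w)\sim\inf_{w\in\mathcal W}R_n^*(w)+\sigma^2q.$$

There is no further restriction on the number of candidates. The term $\sigma^2q$ may dominate, so the effect of estimating the index need not be negligible.

Call a candidate *good* if $\Lambda_s=O(1)$ and $R_s=O_p(\sigma^2q)$.

**Theorem 4.2** *Suppose that $\Lambda_{s_n}\to\infty$, and put $u=(q-1)\log\Lambda_{s_n}$.*

(i) *If $d_{s_n}\ge s_n^2q\log^4n$, then $L_n(\widehat w)\ge\{2-o_p(1)\}\sigma^2u$.*

(ii) *If $s_n=2$ and the first candidate is good, then*

$$L_n(\widehat w)\sim\sigma^2\frac{h_{d_2}(u)^2}{d_2+h_{d_2}(u)}\in[\sigma^2u,\,2\sigma^2u].$$

*Whenever the list contains a good candidate, $\inf_wL_n(w)=O_p(\sigma^2q)$. For such a list, either* (i) *or* (ii) *implies $L_n(\widehat w)/\inf_wL_n(w)\to\infty$ in probability.*

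For example, take $p=1$, a fixed nonconstant $g$, $q\asymp n^{1/4}$, and all dyadic lengths from about $n^{1/5}$ to $K_{\max}$. The loss ratio tends to one if $K_{\max}/n^{7/20}\to0$. It tends to infinity if $K_{\max}/n^{7/20}\to\infty$ within Condition 3.

In (ii), suppose that $d_2\gg u$. The criterion of the second candidate then exceeds that of the first by $\{1+o_p(1)\}\sigma^2d_2$. Mallows selection discards it and has loss $O_p(\sigma^2q)$. Mallows averaging gives it a vanishing weight, and that weight raises the loss to $\{2+o_p(1)\}\sigma^2u$.

## 5 Conclusion

Under Conditions 1–3, the cost of an estimated index depends on the series length and the signal strength as well as on the number of index coefficients. The parameter $\Lambda$ describes this dependence and also suggests a screening rule. If $J\asymp n$ and $q/\log n\to\infty$, keeping only candidates with $K^2\sqrt{q(d+q)}\le n/\log n$ guarantees asymptotic optimality among the retained candidates.

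Three questions remain open. First, we have not evaluated the critical window $\Lambda\asymp1$ when $q$ is bounded or $d=O(q)$. Second, the results concern the global least squares index with a cosine series, whereas [7] uses kernels and average derivatives. Third, our regression function is a VCSIM with Gaussian index covariates, and the candidates are misspecified only through truncation.

## References

[1] Xia Y and Li W K, On single-index coefficient regression models, *Journal of the American Statistical Association*, 1999, **94**: 1275–1285.

[2] Ichimura H, Semiparametric least squares (SLS) and weighted SLS estimation of single-index models, *Journal of Econometrics*, 1993, **58**: 71–120.

[3] Härdle W, Hall P, and Ichimura H, Optimal smoothing in single-index models, *The Annals of Statistics*, 1993, **21**: 157–178.

[4] Wang L and Yang L, Spline estimation of single-index models, *Statistica Sinica*, 2009, **19**: 765–783.

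[5] Hansen B E, Least squares model averaging, *Econometrica*, 2007, **75**: 1175–1189.

[6] Wan A T K, Zhang X, and Zou G, Least squares model averaging by Mallows criterion, *Journal of Econometrics*, 2010, **156**: 277–283.

[7] Liu Y, Zou J, Zhao S, and Yang Q, Model averaging estimation for varying-coefficient single-index models, *Journal of Systems Science and Complexity*, 2022, **35**: 264–282.

[8] Zou J, Wang W, Zhang X, and Zou G, Optimal model averaging for single-index models with divergent dimensions, arXiv:2112.15100.

[9] Bellec P C, Optimal bounds for aggregation of affine estimators, *The Annals of Statistics*, 2018, **46**: 30–59.

[10] Peng J, Optimal rates for aggregation of affine estimators, 2026, arXiv:2609.07166.

[11] Efron B, The estimation of prediction error: Covariance penalties and cross-validation, *Journal of the American Statistical Association*, 2004, **99**: 619–632.

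[12] Ye J, On measuring and correcting the effects of data mining and model selection, *Journal of the American Statistical Association*, 1998, **93**: 120–131.

[13] Tibshirani R J, Degrees of freedom and model search, *Statistica Sinica*, 2015, **25**: 1265–1296.

[14] Mikkelsen F R and Hansen N R, Degrees of freedom for piecewise Lipschitz estimators, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2018, **54**: 819–841.

[15] Birgé L and Massart P, Minimal penalties for Gaussian model selection, *Probability Theory and Related Fields*, 2007, **138**: 33–73.

[16] Naik P A and Tsai C L, Single-index model selections, *Biometrika*, 2001, **88**: 821–832.

[17] Johansen S and Johnstone I M, Hotelling's theorem on the volume of tubes: Some illustrations in simultaneous inference and data analysis, *The Annals of Statistics*, 1990, **18**: 652–684.

[18] Montanari A and Zhou K, Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model, 2026, arXiv:2606.28573.

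[19] Derrida B, Random-energy model: An exactly solvable model of disordered systems, *Physical Review B*, 1981, **24**: 2613–2626.

[20] Fyodorov Y V and Sommers H J, Classical particle in a box with random potential: Exploiting rotational symmetry of replicated Hamiltonian, *Nuclear Physics B*, 2007, **764**: 128–167.

[21] Jagannath A and Tobasco I, Low temperature asymptotics of spherical mean field spin glasses, *Communications in Mathematical Physics*, 2017, **352**: 979–1017.

[22] Chen W K and Sen A, Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models, *Communications in Mathematical Physics*, 2017, **350**: 129–173.

[23] Boucheron S, Lugosi G, and Massart P, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[24] Chatterjee S, An error bound in the Sudakov–Fernique inequality, 2005, arXiv:math/0510424.

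[25] Nourdin I, Peccati G, and Viens F G, Comparison inequalities on Wiener space, *Stochastic Processes and Their Applications*, 2014, **124**: 1566–1581.

[26] Frieze A M, On the independence number of random graphs, *Discrete Mathematics*, 1990, **81**: 171–175.

## Appendix

### A.1 Notation and Two Preliminary Lemmas

We take $\sigma=1$. Every fitted space contains the linear model, so we may also take $\theta_0=0$. The constants $C,c>0$ depend only on $\kappa,c_0$ and may change between occurrences, and $n$ is sufficiently large. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

For $f:\mathbb R\to\mathbb R^p$, put $f[b]=(x_i^{\mathrm T}f(z_i^{\mathrm T}b))_{i\le n}$. Let $\langle\cdot,\cdot\rangle_\gamma$ be the $L^2$ inner product for the standard normal law. Let $\Pi$ be the projection onto $\mathcal V=\operatorname{span}(\psi_0,\dots,\psi_K)$, acting componentwise, and put $\bar g=g-\Pi g$. Every $f$ with components in $\mathcal V$ satisfies

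$$\|f\|_\infty\le\sqrt{2K+1}\,\|f\|_\gamma,\qquad\|f'\|_\gamma\le CK\|f\|_\gamma.\tag{A.1}$$

Define $T_\rho f(t)=\mathbb Ef(\rho t+\sqrt{1-\rho^2}\,\zeta)$, where $\zeta\sim N(0,1)$. This operator multiplies the Hermite component of degree $j$ by $\rho^j$, and

$$\mathbb E\,f[b]^{\mathrm T}\tilde f[b']=n\langle f,T_{b^{\mathrm T}b'}\tilde f\rangle_\gamma.$$

Since $P_{-b}=P_b$, we restrict $b$ to the hemisphere

$$b=\rho\beta+v,\qquad\rho\ge0,\quad v\perp\beta,\quad\delta=\|v\|.$$

Then $\delta\le\|b-\beta\|\le\sqrt2\delta$. Let $\mathcal S(r)=\{b:\delta\le r\}$. Put $r_b=(I-P_b)\mu$ and

$$U(b)=\varepsilon^{\mathrm T}(P_b-P_\beta)\varepsilon,\qquad V(b)=\varepsilon^{\mathrm T}(r_\beta-r_b),\qquad B(b)=\|r_b\|^2-\|r_\beta\|^2.$$

The estimator $\widehat\beta$ maximizes $U+2V-B$, and

$$\begin{aligned}\varepsilon^{\mathrm T}(\widehat\mu-\mu)&=\|P_\beta\varepsilon\|^2-\varepsilon^{\mathrm T}r_\beta+(U+V)(\widehat\beta),\\ \|\widehat\mu-\mu\|^2&=\|P_\beta\varepsilon\|^2+\|r_\beta\|^2+(U+B)(\widehat\beta).\end{aligned}\tag{A.2}$$

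In particular, $\Delta=\mathbb E_\varepsilon(U+V)(\widehat\beta)$ when $P_\beta$ has rank $d$.

We use Bernstein's inequality, Gaussian concentration for Lipschitz functions, and the following bound for a square matrix $A$ (see [23]):

$$\Pr\{|\varepsilon^{\mathrm T}A\varepsilon-\operatorname{tr}A|>2\|A\|_F\sqrt t+2\|A\|t\}\le2e^{-t}.\tag{A.3}$$

The first lemma is a version of the comparison inequalities in [24, 25].

**Lemma A.1** *For $j\le N$, with $N\ge2$, let $Y_j=\varepsilon^{\mathrm T}A_j\varepsilon+\ell_j^{\mathrm T}\varepsilon$. Assume that $A_j$ is symmetric and traceless, $\|A_j\|\le\omega$, and $\|A_j\|_F+\|\ell_j\|\le\tau$. Let $\tilde Y$ be a centered Gaussian vector whose covariances differ from those of $Y$ by at most $e$. For any constants $c_j$,*

$$\big|\mathbb E\max_j(Y_j+c_j)-\mathbb E\max_j(\tilde Y_j+c_j)\big|^2\le C\log N\,\big(e+\omega\tau\sqrt{\log N}+\omega^2\log N\big).$$

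*Proof* Put $\Sigma_{jk}=(A_j\varepsilon+\ell_j)^{\mathrm T}(2A_k\varepsilon+\ell_k)$. Gaussian integration by parts gives $\mathbb EY_jf(Y)=\sum_k\mathbb E\Sigma_{jk}\partial_kf(Y)$, and hence $\mathbb E\Sigma=\operatorname{Cov}(Y)$. By (A.3) and a union bound, the quantity $E=\mathbb E\max_{j,k}|\Sigma_{jk}-\operatorname{Cov}(\tilde Y)_{jk}|$ is at most $C$ times the last parenthesis in the statement.

The function $f(y)=\theta^{-1}\log\sum_je^{\theta(y_j+c_j)}$ exceeds the maximum by at most $\theta^{-1}\log N$, and $\sum_{j,k}|\partial_{jk}f|\le2\theta$. Take $\tilde Y$ independent of $Y$. The derivative in $t$ of $\mathbb Ef(\sqrt tY+\sqrt{1-t}\,\tilde Y)$ is then at most $\theta E$ in absolute value. The difference of the expected maxima is therefore at most $\theta E+\theta^{-1}\log N$. Minimize over $\theta>0$. ∎

**Lemma A.2** *Let $\rho=\sqrt{1-s/K^2}$. On scalar functions, both $K^{-1}\|T_\rho\Pi\|_F^2$ and $K^{-1}\|\Pi T_\rho\Pi\|_F^2$ tend to $\xi(s)$, uniformly for bounded $s$. Moreover,*

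$$\mathcal N:=p\sum_{k\le K}\|\psi_k'\|_\gamma^2\sim c_1dK^2,\qquad c_1=-\xi'(0)=\frac\pi{6\sqrt3},\qquad\xi''(0)=\frac{\pi^2}{20\sqrt5}.$$

*Proof* Expand the phase $\pi k\Phi(\rho t+\sqrt s\,\zeta/K)$ to first order and average over $\zeta$. Uniformly in $k\le K$, this gives

$$\big\|T_\rho\psi_k-e^{-s\pi^2(k/K)^2\varphi^2/2}\psi_k\big\|_\gamma=O(K^{-1}).$$

As functions of $\Phi(t)$, these multipliers lie in a compact subset of $C[0,1]$. They can therefore be approximated uniformly by cosine polynomials of a fixed degree $j$. For such a polynomial $f$ and $j<k\le K-j$, we have $f\psi_k\in\mathcal V$ and $\|f\psi_k\|_\gamma=\|f\|_\gamma$. Averaging over $k$ proves the first assertion.

The Riemann–Lebesgue lemma gives $\|\psi_k'\|_\gamma^2/k^2\to\pi^2\int\varphi^3$. The constants follow from $\int\varphi^3=1/(2\pi\sqrt3)$ and $\int\varphi^5=1/(4\pi^2\sqrt5)$. ∎

### A.2 Geometry of the Fitted Spaces

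Put $t_i=z_i^{\mathrm T}\beta$, $H_i(t)=x_i^{\mathrm T}g(t)$ and $f_b=\mu-(T_\rho g)[b]$. Define the linear map $\Gamma$ on $\beta^\perp$ by $(\Gamma v)_i=H_i'(t_i)z_i^{\mathrm T}v$.

**Lemma A.3** *On an event $\Omega_n$ determined by the covariates, with probability at least $1-Cn^{-2}$, the following hold for all $b,b'$.*

(a) $\|n^{-1}\Psi_b^{\mathrm T}\Psi_{b'}-I_p\otimes\Pi T_{b^{\mathrm T}b'}\Pi\|\le n^{-c}$.

(b) $\|P_b-P_{b'}\|_F\le CK\sqrt d\,\|b-b'\|$ *and* $\|P_b-P_{b'}\|\le CK\|b-b'\|+n^{-c}$.

(c) *If $Kr\to0$, then uniformly over $b,b'\in\mathcal S(r)$,*

$$\|P_b-P_{b'}\|_F^2=2\mathcal N\|v-v'\|^2+o(\mathcal Nr^2+1).$$

(d) $\|f_b-f_{b'}\|\le C\sqrt J\|b-b'\|$, $\ \|f_b\|^2\ge cJ\delta^2-n^{-1}$, *and*

$$\|f_b+\Gamma v\|\le C\sqrt J\delta(\delta+n^{-c})+n^{-1},\qquad\big|\|\Gamma v\|^2-J\delta^2\big|\le n^{-c}J\delta^2.$$

(e) $\|r_\beta\|^2\le CJ/K^4$, *and*

$$\|r_b-r_\beta-f_b\|\le n^{-c}(\sqrt J\delta+\sqrt q),\qquad\big|B(b)-\|f_b\|^2\big|\le n^{-c}(J\delta^2+q).$$

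*Proof* Put $M_i=\sum_kk^2|x_i^{\mathrm T}\theta_k|$ and $W_i=1+\|x_i\|/\sqrt p+M_i/a$, with $0/0=0$. The $W_i$ have bounded sub-Gaussian norms, so we may assume that $\max_iW_i\le C\sqrt{\log n}$. The quantities $|H_i|$, $|H_i'|$, $|tH_i'(t)|$, $|H_i''|$ and the total variation of $H_i$ are at most $CM_i$. Also, $|x_i^{\mathrm T}\bar g|\le CM_i/K^2$ and $|x_i^{\mathrm T}\bar g'|\le CM_i/K$.

We use two concentration bounds. First, consider at most $e^{Cq\log n}$ functions $\phi$, each satisfying $|\phi(x_i,z_i)|\le A_\phi W_i^2(1+\|O_\phi z_i\|^2)$ for a projection $O_\phi$ of rank at most three. Truncate at $W_i\le C\sqrt{\log n}$ and apply Bernstein's inequality. Since $q\le n^{1-c_0}$, we obtain simultaneously

$$\Big|\sum_i\phi(x_i,z_i)-n\mathbb E\phi\Big|\le A_\phi n^{1-c}.\tag{A.4}$$

With a $1/4$-net of the sphere, this gives

$$\sum_iW_i^2\le Cn,\qquad\sum_iW_i^2(z_i^{\mathrm T}u)^2\le Cn\|u\|^2\quad\text{for all }u.\tag{A.5}$$

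Second, let $f$ have components in $\mathcal V$ and $\|f\|_\gamma=1$, and let $\tilde f$ be bounded. For $j\ge2$, the $j$th absolute moment of $f[b]_i\tilde f[b']_i$ is at most $j!(C\|\tilde f\|_\infty)^j(2K+1)^{(j-2)/2}$. For $t=C(d+q\log n)$ we have $Kt\le n$. Bernstein's inequality therefore gives, with probability at least $1-2e^{-t}$,

$$\big|f[b]^{\mathrm T}\tilde f[b']-n\langle f,T_{b^{\mathrm T}b'}\tilde f\rangle_\gamma\big|\le C\|\til f\|_\infty\sqrt{nt}.\tag{A.6}$$

Apply (A.6) to $1/4$-nets of functions and to a net of directions of mesh $n^{-C}$. By (A.1), this proves (a) on the net. It also gives

$$\|P_b\,\bar g[b]\|\le CaK^{-2}\sqrt{d+q\log n}\le n^{-c}\sqrt q,\tag{A.7}$$

where we used $p\le qK^2$. By (A.5), the Lipschitz constants in $b$ of the matrices and vectors considered here are at most polynomial in $n$. Thus (a) and (A.7) extend to all directions. The same extension is used below, with an arbitrarily small polynomial error.

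(b) Row $i$ of $\Psi_b$ is $CW_iK\sqrt d$-Lipschitz in $z_i^{\mathrm T}b$. By (a), in either matrix norm,

$$\|P_b-P_{b'}\|\le Cn^{-1/2}\|\Psi_b-\Psi_{b'}\|.$$

Now (A.5) gives the Frobenius bound. For $f$ as above, (a), (A.1) and the inequality $1-\rho^j\le j(1-\rho)$ give

$$n^{-1}\|f[b]-f[b']\|^2\le CK^2\|b-b'\|^2+Cn^{-c}.$$

This proves the operator bound.

(c) Let $\dot\Psi$ be $\Psi_\beta$ with $\psi_k'$ in place of $\psi_k$. Taylor's formula and (A.4) give

$$\|\Psi_b-\Psi_\beta-\operatorname{diag}(z_i^{\mathrm T}v)\dot\Psi\|_F^2\le Cn\mathcal N\delta^2(K^2\delta^2+n^{-c})+1.$$

Also,

$$\|P_b-P_{b'}\|_F^2=\{2+o(1)\}n^{-1}\|(I-P_b)(\Psi_{b'}-\Psi_b)\|_F^2,$$

and $\|P_b-P_\beta\|\to0$ on $\mathcal S(r)$. It remains to evaluate $\|(I-P_\beta)\operatorname{diag}(z_i^{\mathrm T}v)\dot\Psi\|_F^2$.

This is a quadratic form in $(z_i^{\mathrm T}v)_i$ whose matrix is the entrywise product $(I-P_\beta)\circ\dot\Psi\dot\Psi^{\mathrm T}$. That matrix depends only on $(x_i,t_i)_i$. Its norm is at most the largest squared row norm of $\dot\Psi$, hence at most $C\mathcal N\log n$. Its trace is

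$$\|\dot\Psi\|_F^2+O(d\mathcal N\log n)=\{1+o(1)\}n\mathcal N.$$

By (A.3) and a net argument, the form equals $\{1+o(1)\}n\mathcal N\|v\|^2$ uniformly in $v\perp\beta$.

(d) The Lipschitz bound follows from (A.5) and

$$|f_{b,i}-f_{b',i}|\le CM_i\{|z_i^{\mathrm T}(\rho b-\rho'b')|+|\delta-\delta'|\}.$$

Write $t_i=\rho z_i^{\mathrm T}b+\delta\zeta_i$, where $\zeta_i$ is standard normal and independent of $(x_i,z_i^{\mathrm T}b)$. Then $|f_{b,i}|\le CM_i\delta(1+|\zeta_i|)$. The Hermite expansion gives $\mathbb Ef_{b,i}^2\ge\delta^2\|g\|_\gamma^2$. Furthermore, $\|g\|_\gamma\ge ca$, because

$$a^2\le C\sum_kk^2\|\theta_k\|^2\le C\kappa a\|g\|_\gamma.$$

Taylor's formula gives

$$|T_\rho H_i(t)-H_i(t)|\le CM_i\delta^2(1+|t|)\tag{A.8}$$

and $\mathbb E(f_b+\Gamma v)_i^2\le Ca^2\delta^4$. Finally, $\mathbb E(\Gamma v)_i^2=a^2\delta^2$. Applying (A.4) to these three squares, with $A_\phi=Ca^2\delta^2$, proves (d).

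(e) The first bound follows from $\|r_\beta\|\le\|\bar g[\beta]\|$. For the second, use the identity

$$r_b-r_\beta-f_b=-P_bf_b+(I-P_b)(T_\rho g-g)[b]+(\bar g[b]-\bar g[\beta])-P_b\bar g[b]+P_\beta\bar g[\beta].$$

The last two terms are bounded by (A.7), and the third has norm at most $C\sqrt J\delta/K$.

Given $(x_i,z_i^{\mathrm T}b)_i$, the entries of $f_b$ are independent, centered, and $CM_i\delta$-Lipschitz in $\zeta_i$. Gaussian concentration therefore gives

$$\|P_bf_b\|\le Ca\delta\sqrt{(d+q\log n)\log n}\le n^{-c}\sqrt J\delta.$$

The remaining term has norm at most $C\sqrt J\delta^2$ by (A.8). We need a second bound for it. The operator $T_\rho$ does not increase total variation, so the $k$th cosine coefficient of $T_\rho H_i-H_i$ is at most $CM_i/k$. After its projection onto $\mathcal V$ is removed, this function has $L^2$ norm at most $CM_i/\sqrt K$ and supremum at most $CM_i\log K$. By (A.4), the term also has norm at most $n^{-c}\sqrt J$. The geometric mean of the two bounds suffices.

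For the last assertion, it is now enough to prove

$$|(r_b-r_\beta)^{\mathrm T}r_\beta|\le n^{-c}(J\delta^2+q).$$

By (A.7), we may replace the second factor by $e=\bar g[\beta]$. Put $j_b=(\Pi g)[\beta]-(\Pi g)[b]$. Then

$$(r_b-r_\beta)^{\mathrm T}e=j_b^{\mathrm T}e-j_b^{\mathrm T}P_be+\|P_\beta e\|^2-\|P_be\|^2.$$

Here $\|j_b\|\le C\sqrt J\delta$ and $\|P_be\|\le n^{-c}(\sqrt J\delta+\sqrt q)$, which controls the last three terms. Taylor's formula and (A.5) give

$$j_b^{\mathrm T}e=-\sum_ie_i(\Pi H_i)'(t_i)z_i^{\mathrm T}v+O(J\delta^2/K^2).$$

Given $(x_i,t_i)_i$, the sum is a Gaussian linear form in $v$. Uniformly in $v$, it is at most

$$C\delta\sqrt{q\log n}\,K^{-2}\Big(\sum_iM_i^4\Big)^{1/2}\le n^{-c}\delta\sqrt{Jq}.\qquad∎$$

From now on we fix covariates in $\Omega_n$, unless stated otherwise.

**Lemma A.4** *Let $t\ge0$, $Q=q+t$ and $r\le1$. Each assertion below holds with probability at least $1-Ce^{-t}$.*

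(a) *Uniformly over $b,b'$ in a given ball of radius $2r$,*

$$|U(b)-U(b')|\le CKr(\sqrt{dQ}+Q)+n^{-c}Q,$$

$$\|(P_b-P_{b'})\varepsilon\|\le CKr(\sqrt d+\sqrt Q)+n^{-c}\sqrt Q.$$

(b) *On $\mathcal S(r)$ we have $|V|+|B|\le C(Jr^2+Q)$. On $\mathcal S(r)\setminus\mathcal S(r/2)$ we have $4|V|-B\le CQ-cJr^2$.*

(c) *On $\mathcal S(K^{-1/2})$,*

$$|V(b)-\varepsilon^{\mathrm T}\Gamma v|+|B(b)-J\delta^2|+\|r_\beta-r_b-\Gamma v\|^2\le n^{-c}(J\delta^2+Q).$$

*Proof* For (a), chain through nets of mesh $2^{-j}r$, which have at most $e^{Cq(j+1)}$ points. At level $j$, apply (A.3) with deviation parameter $C(j+1)Q$ and use Lemma A.3(b). The increments are centered because all the projections have rank $d$.

The terms proportional to $2^{-j}$ sum to the stated bound. The additive error in the operator bound is needed only for $j\le C\log n$. At later levels, bound the operator norm by the Frobenius norm. The second inequality follows in the same way from Gaussian concentration of $\|A\varepsilon\|$.

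Chaining and Lemma A.3(d) also give $\sup_{\mathcal S(r)}|\varepsilon^{\mathrm T}f_b|\le Cr\sqrt{JQ}$. Let $e_b$ be either $r_b-r_\beta-f_b$ or $f_b+\Gamma v$. A net of mesh $n^{-C}$ gives, uniformly in $b$,

$$|\varepsilon^{\mathrm T}e_b|\le C\sqrt{Q\log n}\,(\|e_b\|+n^{-1}).$$

Parts (b) and (c) now follow from Lemma A.3(d),(e). ∎

### A.3 Proving Theorem 3.1

For $\alpha\in[1/2,2]^2$, define

$$\mathcal M(\alpha)=\max_b\{\alpha_1U(b)+2\alpha_2V(b)-B(b)\}\ge0.$$

This is a convex function, and $(U(\widehat\beta),2V(\widehat\beta))$ is a subgradient at $(1,1)$. Suppose that $\mathbb E_\varepsilon\mathcal M/D$ converges to a differentiable function $\mathcal M_\infty$ for some scale $D$. Comparing one-sided difference quotients then gives

$$\Delta/D\longrightarrow(\partial_1+\tfrac12\partial_2)\mathcal M_\infty(1,1).\tag{A.9}$$

We may pass to subsequences whenever needed.

**Step 1: Gaussian reduction for bounded $\Lambda$.** In cases (i) and (iii), put

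$$\nu=dK^2/J,\qquad D=q(1+\nu),\qquad\delta_*=\sqrt{D/J}.$$

Then

$$K^2\delta_*^2\le\Lambda+\Lambda^2,\qquad K\delta_*\sqrt{dq}=q\sqrt{\nu(1+\nu)}\le D.\tag{A.10}$$

In this step, constants may also depend on a bound for $\Lambda$.

On the shell $\mathcal S(R\delta_*)\setminus\mathcal S(R\delta_*/2)$, with $R\ge1$, Lemma A.4 bounds the objective by

$$D\{CR(1+t/q)-cR^2\}\tag{A.11}$$

with probability at least $1-Ce^{-t}$. Integrate this bound and sum over dyadic shells. Restricting the maximum to $\mathcal S(R\delta_*)$ then changes its expectation by at most $CDe^{-cR}$.

Next take a net of mesh $\eta\delta_*$ in this cap, with $N\le(CR/\eta)^q$ points. Apply Lemma A.4(a) to each of its balls with $t$ increased by $\log N$, and use Lemma A.4(c). Passing to the net changes the expectation by at most

$$CD\eta\{R+\log(R/\eta)\}+o(D).$$

On the net, we may replace $V$ by $\varepsilon^{\mathrm T}\Gamma v$ and $B$ by $J\|v\|^2$, at an expected cost of $o(D)$.

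Now apply Lemma A.1 with $A_b=\alpha_1(P_b-P_\beta)$ and $\ell_b=2\alpha_2\Gamma v$. For fixed $R$ and $\eta$, we have $\log N=O(q)$ and $\tau^2=O(D^2/q)$. We also have $\omega=o(D/q)$. In case (i) this follows from Lemma A.3(b) and (A.10). In case (iii) it follows from $D/q\to\infty$.

Thus, with error $o(D)$, the random part of the objective may be replaced by any centered Gaussian field whose covariance agrees with it up to $o(D^2/q)$. Let $n\to\infty$, then $\eta\to0$, and then $R\to\infty$. The Gaussian fields used below satisfy the same discretization bound, by the same chaining argument.

**Step 2: Case (i).** By Lemma A.3(c),(d) and polarization, the covariance is

$$4(\alpha_1^2\mathcal N+\alpha_2^2J)\,v^{\mathrm T}v'+o(D^2/q).$$

We can therefore use the linear field $2(\alpha_1^2\mathcal N+\alpha_2^2J)^{1/2}\zeta^{\mathrm T}v$, where $\zeta\sim N(0,I_{q-1})$. Maximizing the resulting quadratic gives

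$$\mathbb E_\varepsilon\mathcal M(\alpha)=(q-1)(\alpha_1^2\mathcal N/J+\alpha_2^2)+o(D).$$

By (A.9), $\Delta\sim(q-1)(1+2\mathcal N/J)$. Lemma A.2 gives (3.2).

**Step 3: Case (iii).** Here $D\asymp\sqrt{dq}$, and the contribution of $\Gamma$ to the covariance is $O(D)=o(d)$. Lemmas A.2 and A.3(a) give

$$\operatorname{tr}(P_bP_{b'})=d\,\xi(K^2\|v-v'\|^2)+o(d)$$

on the cap. We can thus use $\alpha_1\sqrt{2d}\{\mathcal G(Kv)-\mathcal G(0)\}$, where $\mathcal G$ is centered Gaussian on $\mathbb R^{q-1}$ with covariance $\xi(\|u-u'\|^2)$. After division by $\sqrt{2dq}$, the quadratic penalty is $\{m+o(1)\}\|Kv\|^2$.

We use the following ground-state formula [21, 22]. Let a centered Gaussian field on the unit sphere of $\mathbb R^k$ have covariance $\varsigma(u^{\mathrm T}u')$, where $\varsigma$ is entire with nonnegative Taylor coefficients. As $k\to\infty$, its expected maximum divided by $\sqrt k$ tends to

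$$\inf_\phi\frac12\Big\{\varsigma'(0)\phi(0)+\int_0^1(\varsigma''\phi+1/\phi)\Big\},$$

where $\phi$ ranges over positive, concave, nonincreasing functions. The cited statements have a deterministic external field. By rotational invariance, our linear component is asymptotically equivalent to a field of squared strength $\varsigma'(0)$. The constant component does not affect the expectation.

On the sphere $2\|u\|^2=S$, take $\varsigma(t)=\xi\{S(1-t)\}$. Substitute $\phi(t)=\chi\{S(1-t)\}/S$, and extend $\chi$ by a constant beyond $S$. The limit becomes

$$\inf_\chi\frac12\Big\{\int_0^\infty\xi''\chi+\int_0^S\frac1\chi\Big\}.$$

Discretize the radius and use Gaussian concentration. The expected maximum of $\mathcal G(u)/\sqrt q-m\|u\|^2$ over $2\|u\|^2\le\bar S$ then tends to

$$\sup_{S\le\bar S}\inf_\chi\frac12\Big\{\int_0^\infty\xi''\chi+\int_0^S\Big(\frac1\chi-m\Big)\Big\}=\inf_\chi\frac12\Big\{\int_0^\infty\xi''\chi+\int_0^{\bar S}\Big(\frac1\chi-m\Big)_+\Big\}.$$

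The equality follows from the minimax theorem, since the expression is convex in $\chi$ and continuous and concave in $S\in[0,\bar S]$.

A near-minimizer on the right has $(1/\chi(\bar S)-m)_+=O(1/\bar S)$. Multiplying it by $1+O(1/\bar S)$ therefore makes $\chi\ge1/m$ beyond $\bar S$. Hence the value tends to $F(m)$ as $\bar S\to\infty$. In particular, $F$ is convex, and

$$\mathbb E_\varepsilon\mathcal M(\alpha)/\sqrt{2dq}\longrightarrow\alpha_1F(m/\alpha_1).$$

Replacing $(m,\chi)$ by $(e^tm,e^{-t}\chi)$ multiplies the two integrals defining $F$ by $e^{-t}$ and $e^t$, respectively. Consequently, for $t\ge0$,

$$F(e^tm)+F(e^{-t}m)\le2F(m)\cosh t,\qquad F(e^{-t}m)\le e^tF(m).$$

The first inequality and convexity imply that $F$ is differentiable. The second gives $-mF'\le F$. Now (A.9) proves (3.4).

The condition $\lambda\le\lambda_c$ is equivalent to $m^2\ge\xi''(0)$. In that case $\chi=1/m$ minimizes the integrand pointwise. Thus $F(m)=c_1/(2m)$ and $F-mF'=c_1/m$, in agreement with (3.2).

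If $m^2<\xi''(0)$, take $\chi(s)=1/m-\eta(s_0-s)_+$. The derivative of the functional at $\eta=0$ is $\frac12\int(m^2-\xi'')(s_0-s)_+\,ds$, which is negative for small $s_0>0$. Hence $F-mF'\le2F<c_1/m$.

**Step 4: The upper bound in case (ii).** Now put

$$u=(q-1)\log\Lambda,\qquad D=h_d(u),\qquad\delta_*=\sqrt\Lambda/K.$$

The function $h_d(u)$ is concave in $u$, increasing in both arguments, and homogeneous of degree one in $(d,u)$. It satisfies

$$h_d(u)\asymp\sqrt{du}+u,\qquad u\le\frac{h_d(u)^2}{d+h_d(u)}\le2u,\qquad\Pr\{\chi_d^2\ge d+h_d(u)\}\le e^{-u/2}.\tag{A.12}$$

The last inequality is Chernoff's bound. In particular, $J\delta_*^2\le G=o(D)$.

Cover $\mathcal S(2^j\delta_*)$ by $N_j$ balls of radius $1/(K\log\Lambda)$, where

$$2\log N_j\le u+Cq(1+j+\log\log\Lambda).$$

Use (A.12) at the centers, (A.3) for $\|P_\beta\varepsilon\|^2$, and Lemma A.4(a) within the balls. With probability at least $1-Ce^{-t-j}$, a union bound and the subadditivity of $h_d$ give

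$$\sup_{\mathcal S(2^j\delta_*)}U\le\{1+o(1)\}D+CG(1+j+t).$$

Shells with $j\ge1$ occur only when $J\delta_*^2=G$. On them, Lemma A.4(b) supplies the negative term $-c4^jG$. Summing the failure probabilities over $j$, we obtain

$$\Pr\big[\mathcal M(\alpha)>\{\alpha_1+o(1)\}D+CG(1+t)\big]\le Ce^{-t}.\tag{A.13}$$

**Step 5: The lower bound in case (ii).** We combine a second moment bound with concentration, as in Frieze [26]. Fix a small $\eta>0$. Since $\xi(s)\to0$ as $s\to\infty$, we can choose $L$ with $\xi(L^2)<\eta^3$. Put $\rho_L=(1-L^2/K^2)^{1/2}$.

By Lemma A.2, the operator $\Pi T_{\rho_L}^2\Pi$ has at most $\eta K$ eigenvalues above $\eta^2$. Remove the corresponding eigenvectors from $\mathcal V$. Let $P_b'\le P_b$ be the projection built from the remaining functions. Its rank is $d'\ge(1-\eta)d$. By Lemma A.3(a),

$$\|P_b'P_{b'}'\|\le2\eta\quad\text{whenever }|b^{\mathrm T}b'|\le\rho_L.$$

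Take a $2L/K$-packing of the ball $\|v\|\le\delta_*/2$. It supplies $N=\lceil(\sqrt\Lambda/(4L))^{q-1}\rceil$ directions with this pairwise separation. Put

$$u'=2\log N\sim u,\qquad x=h_{d'}(u'),\qquad\theta=\frac x{d'+x},\qquad E_b=\{\|P_b'\varepsilon\|^2\ge d'+x\}.$$

To bound $\Pr(E_b)$ from below, change the variance of the $d'$ Gaussian coordinates to $1+x/d'$. Their squared norm then lies between $d'+x$ and $(d'+x)(1+1/\sqrt{d'})$ with probability at least $c$. Comparing the two densities on that event gives

$$\Pr(E_b)\ge c\exp\{-u'/2-x/(2\sqrt{d'})\}=e^{-u'/2-o(u)}.$$

For two distinct packing points, $P_b'+P_{b'}'$ has trace $2d'$, rank at most $2d'$, and norm at most $1+2\eta$. Apply Chernoff's bound to its centered quadratic form with parameter $\theta/\{2(1+2\eta)\}$. Since $-t-\log(1-t)$ is increasing on $[0,1)$,

$$\Pr(E_b\cap E_{b'})\le\exp\Big[-\frac{\theta x}{1+2\eta}-d'\{\theta+\log(1-\theta)\}\Big]\le e^{-u'+4\eta u'}.$$

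The last step uses $\theta x\le2u'$ from (A.12). The second moment inequality now gives $\Pr(\bigcup_bE_b)\ge e^{-5\eta u'}$.

The function $\max_b\|P_b'\varepsilon\|$ is 1-Lipschitz in $\varepsilon$. Gaussian concentration and the preceding probability bound show that it exceeds $\sqrt{d'+x}-4\sqrt{\eta u'}$ with probability tending to one. By (A.12), on that event

$$\max_b\|P_b'\varepsilon\|^2\ge d'+(1-8\sqrt\eta)x.$$

The lower chi-square tail bound gives, simultaneously at all packing points and with probability tending to one,

$$\|(P_b-P_b')\varepsilon\|^2\ge d-d'-2\sqrt{\eta du'}.$$

Also, $x\ge\{1-\eta-o(1)\}D$ and $\|P_\beta\varepsilon\|^2=d+o_p(D)$. Since $\eta$ is arbitrary,

$$\sup_{\mathcal S(\delta_*)}U\ge\{1-o_p(1)\}D.$$

On this cap, $|V|+|B|=O_p(G)$. Together with (A.13) and $\mathcal M\ge0$, this proves that $\mathcal M(\alpha)/D\to\alpha_1$ in $L^1$. The subgradient inequalities then yield

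$$U(\widehat\beta)/D\to1,\qquad V(\widehat\beta)/D\to0,\qquad B(\widehat\beta)/D\to0\quad\text{in }L^1.\tag{A.14}$$

This proves (3.3). ∎

### A.4 Proving Corollary 3.2

All quantities in the following bounds refer to the pilot. Its parameters satisfy $\Lambda\to0$ and $\nu\to0$. By (A.11), $J\|\widehat\beta-\beta\|^2=O_p(q)$. Lemma A.4(a) then gives $\|P_{\widehat\beta}\varepsilon\|^2=O_p(d+q)$. We have

$$(\widehat g-\Pi g)[\widehat\beta]=P_{\widehat\beta}\{\varepsilon+\mu-(\Pi g)[\widehat\beta]\}.$$

Lemma A.3(a), (A.1) and (A.5) therefore give

$$n\|\widehat g'-g'\|_\gamma^2=O_p\{K^2(d+q)+J/K^2\}=o_p(J).$$

The sign chosen for $\widehat\beta$ does not affect $\widehat J$, so $\widehat J\sim J$. Each formula in Theorem 3.1 is unchanged to first order when $J$ is multiplied by $1+o_p(1)$. For (3.3), use the concavity of $h_d$. For (3.4), use the continuity of the derivative of a differentiable convex function. ∎

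### A.5 Proving Theorem 4.1

There are at most $n$ candidates, and $q/\log n\to\infty$. Thus Lemma A.3, Lemma A.4 with $t=q$, and (A.11) hold simultaneously for all candidates with probability tending to one. All error terms below are uniform in $s$ and $w$. Put

$$e_s^*=P_{\beta,s}\,y-\mu,\qquad v_0=\Gamma^{\mathrm T}\varepsilon/J,\qquad\nu_s=d_sK_s^2/J.$$

Then $J\|v_0\|^2\sim\|\Gamma v_0\|^2\sim q$.

By (A.11), $J\|\widehat v_s\|^2\le Cq(1+\nu_s)$. On the corresponding cap, Lemma A.4 and (A.10) give

$$|U|\le Cq(\sqrt{\nu_s}+\nu_s)+o(q),\qquad2V-B=J\|v_0\|^2-J\|v-v_0\|^2+o\{q(1+\nu_s)\}.$$

Comparing the objective at $\widehat v_s$ and at $v_0$ yields

$$J\|\widehat v_s-v_0\|^2\le Cq(\sqrt{\nu_s}+\nu_s)+o(q).$$

Use Lemma A.4(a),(c) again, together with (A.2). We obtain

$$\widehat\mu_s-\mu=e_s^*+\Gamma v_0+\tau_s,\qquad\varepsilon^{\mathrm T}(\widehat\mu_s-\mu)=\varepsilon^{\mathrm T}e_s^*+q+\omega_s,\tag{A.15}$$

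where

$$\|\tau_s\|+|\omega_s|/\sqrt q\le C\sqrt q\,\{\nu_s^{1/4}+\nu_s+o_p(1)\}.$$

Some $\nu_s$ may diverge, so we bound their weighted average. Put $\lambda_k=\sum_{s:K_s\ge k}w_s$. The variance part of $R_n^*(w)$ is $p\sum_k\lambda_k^2$. By the Cauchy–Schwarz inequality,

$$\sum_sw_s\nu_s\le\frac{Cp}J\sum_{k\le K_{s_n}}k^2\lambda_k\le C\Lambda_{s_n}\sqrt{R_n^*(w)/q}.$$

Jensen's inequality now gives

$$\sum_sw_s\big(\|\tau_s\|+|\omega_s|/\sqrt q\big)=o_p\big\{\sqrt{R_n^*(w)+q}\big\}.\tag{A.16}$$

It remains to treat the known-index terms. Their fitted spaces are nested, so

$$R_n^*(w)=\sum_{s,t}w_sw_t\{\min(d_s,d_t)+\min(\|r_{\beta,s}\|^2,\|r_{\beta,t}\|^2)\}.$$

Group the values $d_s$, and separately the values $\|r_{\beta,s}\|^2$ exceeding one, into $O(\log n)$ dyadic classes. Retaining only pairs within a class and applying the Cauchy–Schwarz inequality gives

$$\sum_sw_s\sqrt{R_s}\le C\sqrt{R_n^*(w)\log n}.\tag{A.17}$$

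By (A.3) and a union bound, with probability tending to one,

$$|\varepsilon^{\mathrm T}e_s^*-d_s|\le C\sqrt{R_s\log n},\qquad|e_s^{*\mathrm T}e_t^*-\mathbb E_\varepsilon e_s^{*\mathrm T}e_t^*|\le C\sqrt{(R_s+R_t)\log n}.$$

The weighted sums of these errors are $O_p\{\sqrt{R_n^*(w)}\log n\}$. This is $o_p\{R_n^*(w)\}$, because $R_n^*(w)\ge n^{c_0}$.

Finally, condition only on $(x_i,t_i,\varepsilon_i)_i$. Then $\Gamma^{\mathrm T}e_s^*$ is an isotropic Gaussian vector. With probability tending to one, its coordinate variance is at most $Ca^2R_s\log n$ for every $s$. Hence

$$|v_0^{\mathrm T}\Gamma^{\mathrm T}e_s^*|\le Cq\sqrt{R_s(\log n)/n}\le n^{-c}\sqrt{qR_s}$$

for every $s$, again with probability tending to one.

Combining these bounds with (A.15)–(A.17) gives, uniformly in $w$,

$$L_n(w)=\{1+o_p(1)\}\{R_n^*(w)+q\},$$

$$C_n(w)-\|\varepsilon\|^2+2q=\{1+o_p(1)\}\{R_n^*(w)+q\}.$$

The theorem follows. ∎

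### A.6 Proving Theorem 4.2

Put $e_s=\widehat\mu_s-\mu$ and $\eta_s=\varepsilon^{\mathrm T}e_s-d_s$. Then

$$C_n(w)=\|\varepsilon\|^2+L_n(w)-2\sum_sw_s\eta_s.\tag{A.18}$$

For a good candidate, $d_s=O(q)$ and $\nu_s\le\Lambda_s\sqrt{d_s/q}=O(1)$. By (A.2), (A.11) and Lemma A.4, it satisfies $\|e_s\|^2+|\eta_s|=O_p(q)$. This proves the assertion about $\inf_wL_n(w)$.

For the largest candidate, write $d=d_{s_n}$ and $D=h_d(u)$. Since $J\le K^2G$, Lemma A.3(e) gives $\|r_\beta\|^2=o(G)$. By (A.2) and (A.14),

$$\eta_{s_n}\sim D,\qquad\|e_{s_n}\|^2\sim d+D.\tag{A.19}$$

For (ii), put $\ell=D^2/(d+D)$, so that $\ell\in[u,2u]$ and $q=o(\ell)$. With $x=w_2\sqrt{(d+D)/\ell}$, equations (A.18) and (A.19) give, uniformly in $w$,

$$L_n(w)/\ell=x^2+o_p(1+x^2),\qquad\{C_n(w)-\|\varepsilon\|^2\}/\ell=x^2-2x+o_p(1+x^2).$$

The value $x=1$ is feasible, since it corresponds to $w_2=D/(d+D)$. The minimizing $x$ therefore tends to one in probability. This proves (ii).

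For (i), put $\bar\eta=\sum_s\widehat w_s\eta_s$. The derivative of $C_n$ at $\widehat w$ toward the last vertex is nonnegative. By the Cauchy–Schwarz inequality,

$$\sqrt{L_n(\widehat w)}\,\|e_{s_n}\|\ge\eta_{s_n}-\bar\eta.\tag{A.20}$$

Put $Q=q\log n$. We have $u\le2Q=o(d)$, and hence $D\sim\sqrt{2du}$. It suffices to show that $\bar\eta\le o_p(D)$ on the event $L_n(\widehat w)\le4Q$.

Apply (A.3) and Gaussian tail bounds on nets of mesh $n^{-C}$. With probability tending to one, for all $s,t,b,b'$,

$$\big|\|P_{b,s}\varepsilon\|^2-d_s\big|\le C(\sqrt{d_sQ}+Q),\qquad\varepsilon^{\mathrm T}P_{b,s}P_{b',t}\varepsilon\ge-CQ,$$

$$|\varepsilon^{\mathrm T}P_{b,s}r_{\beta,t}|+|\varepsilon^{\mathrm T}r_{\beta,t}|\le C\sqrt{QR_t},\qquad|V_s(b)|\le C\sqrt Q\,(\|r_{b,s}-r_{\beta,s}\|+1).$$

The second bound uses $\|PP'\|_F^2=\operatorname{tr}(PP')$ for projections $P,P'$.

Put $\tau=(Qd)^{1/4}$. The objective $U+2V-B$ is nonnegative at $\widehat\beta_s$. The preceding bounds and Lemma A.3(d),(e) therefore imply

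$$\|r_{\widehat\beta_s,s}-r_{\beta,s}\|\le C\tau.$$

Thus $e_s$ is within $C\tau$ of $\tilde e_s=P_{\widehat\beta_s,s}\varepsilon-r_{\beta,s}$.

Put $\bar r=\sum_s\widehat w_s\sqrt{R_s}$. Nestedness gives $r_{\beta,s}^{\mathrm T}r_{\beta,t}\ge0$. On the event under consideration,

$$C\tau^2\ge\Big\|\sum_s\widehat w_s\tilde e_s\Big\|^2\ge\frac{\bar r^2}{s_n}-C\sqrt Q\,\bar r-CQ.$$

Since $d\ge s_n^2q\log^4n$, it follows that

$$\bar r+\tau\le C(s_n\sqrt Q+\sqrt{s_n}\,\tau)\le C\sqrt d\,(\log n)^{-3/4}.$$

Consequently,

$$\bar\eta\le C\sqrt Q\,(\bar r+\tau)\le C\sqrt{qd}\,(\log n)^{-1/4}=o(D).$$

Substituting this and (A.19) into (A.20) gives $L_n(\widehat w)\ge\{2-o_p(1)\}u$. ∎
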